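\documentclass[10pt,oneside,leqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[]{An elementary error analysis of Gauss-Laguerre approximations to fractional powers of operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Matrix functions, Gauss-Laguerre rule, Fractional powers, Maximum principle}

\begin{abstract}
Let $\mathcal L$ be a self-adjoint operator with spectrum in $[1,+\infty)$ and let $\alpha\in(0,1)$ be fixed. We give a short proof of the error bounds of Aceto and Novati, as the number of nodes grows, for the approximation of $\mathcal L^{-\alpha}$ by the Gauss-Laguerre rule and by its balanced truncation. The rates and the leading constant of the full rule are unchanged. Contour integrals and asymptotics of special functions are replaced by one explicit inequality for the quadrature error of a simple pole, which follows from the maximum principle on a half-line.
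\end{abstract}

\maketitle

\section{Introduction}

Fractional diffusion equations such as $(-\Delta)^\alpha u=f$ are often solved by replacing the power $\mathcal L^{-\alpha}$ of a positive operator with a rational function of $\mathcal L$, so that only shifted inverses have to be computed. Throughout this paper $\mathcal L$ is a self-adjoint operator in a Hilbert space with $\sigma(\mathcal L)\subseteq[1,+\infty)$, and $\alpha\in(0,1)$ is fixed. The constants in the $O$-terms, and the meaning of ``$n$ large'', depend only on $\alpha$.

Suitable rational functions have been obtained from best uniform approximation \cite{HL} and from quadrature, in particular from the Sinc rule \cite{Bo} and the Gauss-Jacobi rule \cite{AN19}. Aceto and Novati \cite{AN} introduced an approximation $R_n$ based on the $n$-point Gauss-Laguerre rule, later extended to resolvents in \cite{DDN}. Their main estimate \cite[Proposition 4]{AN} is
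\begin{equation}\label{main}
\|\mathcal L^{-\alpha}-R_n(\mathcal L)\|\le 4\sin(\alpha\pi)\exp\left(-3(n\alpha^2\pi^2)^{1/3}\right)\left(1+O(n^{-1/3})\right).
\end{equation}
They deduce that, once the nodes with negligible weights are dropped, the error with $m$ inversions is $O(\exp(-c\,m^{1/2}))$, where
\begin{equation}\label{c}
c=\tfrac12\,3^{3/4}\pi\,\alpha^{1/2}=(3.58\ldots)\,\alpha^{1/2}.
\end{equation}
The numerical factor is derived in \cite[Section 6.1]{AN} and there rounded to $3.6$.

The analysis in \cite{AN} follows Barrett \cite{Ba}. The error for $\lambda^{-\alpha}$ is written as an integral over a parabola, its kernel is replaced by an asymptotic formula, and the result is maximized over $\lambda$. The maximum occurs at a pole whose real part is of order $n^{1/3}$, so the asymptotic formula is needed on sets that grow with $n$. This is a delicate point. Caussade and Hewett \cite{CH}, discussing the related analysis of Wang \cite{W}, stress that formulas of this kind are uniform on compact sets but not on the whole parabola. They also obtain a cube-root-exponential bound for the leading asymptotic term, uniformly in the position of the pole \cite[Proposition 6.1]{CH}, and pass to the quadrature error through pointwise asymptotics.

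In this paper we prove (\ref{main}) and the truncated estimate without asymptotic formulas for the kernel. The kernel is determined by the quotient of the values that one solution of a differential equation takes at two conjugate points, and the maximum principle bounds this quotient. No normalizing constant has to be computed, and the resulting inequality is explicit in both $n$ and the pole, so uniformity is not an issue. The partial fractions of $\tanh$ then replace the contour, and the inequality of arithmetic and geometric means replaces the search for the worst $\lambda$. No estimate from \cite{AN} is used. The further ``equalized'' variant proposed there is not considered.

Section \ref{S2} recalls the method, and Section \ref{S3} contains the inequality for the kernel. We apply it to $\lambda^{-\alpha}$ in Section \ref{S4} and obtain (\ref{main}) in Section \ref{S5}. Section \ref{S6} deals with truncation.

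\section{The Gauss-Laguerre approach}\label{S2}

Put $\beta=1-\alpha$. For $\lambda>0$, Euler's beta integral gives
\[
\lambda^{-\alpha}=\frac{\sin(\alpha\pi)}{\pi}\int_{-\infty}^{+\infty}\frac{e^{\alpha y}}{1+e^{y}\lambda}\,dy .
\]
As in \cite{AN}, we substitute $y=-x/\alpha$ for $y<0$ and $y=x/\beta$ for $y>0$. Then $\lambda^{-\alpha}=\int_0^{+\infty}e^{-x}F_\lambda(x)\,dx$, where
\begin{equation}\label{F}
F_\lambda(x)=\frac{\sin(\alpha\pi)}{\alpha\pi}\,\frac1{1+e^{-x/\alpha}\lambda}
+\frac{\sin(\alpha\pi)}{\beta\pi}\,\frac1{e^{-x/\beta}+\lambda}.
\end{equation}

Let $L_n$ be the Laguerre polynomial of degree $n$. It has leading coefficient $(-1)^n/n!$, and it satisfies $L_n(0)=1$, $L_n'(0)=-n$ and $\int_0^{+\infty}e^{-x}L_n^2\,dx=1$. Its zeros $0<\vartheta_1<\dots<\vartheta_n$ are the nodes of the Gauss-Laguerre rule, whose weights $w_j$ are positive. The remainder
\[
E_n(f)=\int_0^{+\infty}e^{-x}f(x)\,dx-\sum_{j=1}^nw_jf(\vartheta_j)
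\]
vanishes on polynomials of degree less than $2n$. The approximations to be studied are
\[
R_{n,k}(\lambda)=\sum_{j=1}^kw_jF_\lambda(\vartheta_j)\quad(1\le k\le n),\qquad R_n=R_{n,n}.
\]
They are denoted by $R_{2k-1,2k}$ and $R_{2n-1,2n}$ in \cite{AN}. Evaluating $R_{n,k}(\mathcal L)$ takes $2k$ inversions. We shall use the abbreviations
\[
\bar n=4n+2,\qquad \xi=(n\alpha^2\pi^2)^{1/3},\qquad \varepsilon_n=4\sin(\alpha\pi)e^{-3\xi}.
\]

\section{Error analysis for a simple pole}\label{S3}

For $\Im z>0$ define
\[
K_n(z)=E_n\left(\frac1{z-\cdot}\right),\qquad q_n(z)=\int_0^{+\infty}\frac{e^{-x}L_n(x)}{z-x}\,dx .
\]
For $p=1,2$, the rule is exact on the polynomial $(L_n(z)^p-L_n(x)^p)/(z-x)$, and $L_n$ vanishes at the nodes. This gives the classical identities
\begin{equation}\label{K}
K_n(z)=\frac{q_n(z)}{L_n(z)}=\frac1{L_n(z)^2}\int_0^{+\infty}\frac{e^{-x}L_n(x)^2}{z-x}\,dx .
\end{equation}
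Since the zeros of $L_n$ are real, $|L_n(z)|\ge(\Im z)^n/n!$. Hence
\begin{equation}\label{far}
|K_n(z)|\le (n!)^2(\Im z)^{-2n-1}.
\end{equation}
This is enough for distant poles. For the others we use the following bound.

\begin{proposition}\label{P1}
Let $n\ge1$ and $z=(a+ib)^2$ with $a,b>0$. If $a^2+1/(4a^2)<\bar n$, then
\begin{equation}\label{key}
|K_n(z)|\le\frac{2\pi e^{-\Re z}}{e^{2\kappa b}-1},\qquad\text{where }\ \kappa=\left(\bar n-a^2-\frac1{4a^2}\right)^{1/2}.
\end{equation}
\end{proposition}

\begin{proof}
We first recall why $e^{-z}L_n(z)$ and $q_n(z)$ solve the same equation. The Laguerre operator $D=x\partial_x^2+(1-x)\partial_x+n$ annihilates $L_n$ and is symmetric for the weight $e^{-x}$. Moreover,
\[
D\,\frac1{z-x}=\left(z\partial_z^2+(1+z)\partial_z+n+1\right)\frac1{z-x}.
\]
Integrating against $e^{-x}L_n(x)$ gives $zq_n''+(1+z)q_n'+(n+1)q_n=0$, and for $e^{-z}L_n(z)$ this equation is just $DL_n=0$. After the change of variable $z=t^2$, the functions
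\[
u(t)=t^{1/2}e^{-t^2/2}L_n(t^2),\qquad v(t)=t^{1/2}e^{t^2/2}q_n(t^2)
\]
therefore satisfy
\begin{equation}\label{ode}
u''+Qu=0,\qquad v''+Qv=0,\qquad Q(t)=\bar n-t^2+\frac1{4t^2}.
\end{equation}
The function $v$ is defined at first in the quadrant $\Re t>0$, $\Im t>0$. As a solution of (\ref{ode}) it extends analytically to the half-plane $\Re t>0$.

For $x>0$, $-\Im q_n(x+i\delta)/\pi$ is a Poisson integral, which tends to $e^{-x}L_n(x)$ as $\delta\downarrow0$. Thus $\Im v(t)=-\pi u(t)$ for $t>0$, and by the identity theorem
\begin{equation}\label{jump}
v(t)-\overline{v(\bar t\,)}=-2\pi i\,u(t),\qquad \Re t>0.
\end{equation}

Now let $V(s)=v(a+is)$ and $h(s)=|V(s)|$ for real $s$. Then $V''=Q(a+is)V$ and $\Re Q(a+is)\ge\kappa^2$. Wherever $h>0$, differentiating $h^2=|V|^2$ twice and using $|h'|\le|V'|$ yields
\[
hh''=h^2\Re Q+|V'|^2-(h')^2\ge\kappa^2h^2 .
\]
Also $h(s)\to0$ as $s\to+\infty$, because $|q_n(t^2)|\le1/(2as)$ and $|e^{t^2/2}|=e^{(a^2-s^2)/2}$ for $t=a+is$, $s>0$. Hence
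\[
g(s)=h(s)-h(-b)e^{-\kappa(s+b)}
\]
vanishes at $-b$ and at $+\infty$. At a positive maximum in $(-b,+\infty)$ we would have $h>0$ and so $g''\ge\kappa^2g>0$, which is impossible. Therefore $g(b)\le0$. For $t=a+ib$ this says that $|v(\bar t\,)|\ge e^{2\kappa b}|v(t)|$, and (\ref{jump}) gives
\[
2\pi|u(t)|\ge\left(e^{2\kappa b}-1\right)|v(t)| .
\]
Since $K_n(z)=e^{-z}v(t)/u(t)$ by (\ref{K}), the proof is complete.
\end{proof}

\begin{remark}
The ingredients of this proof are classical. For (\ref{ode}) see \cite[\S5.1]{Sz}. Formula (\ref{jump}) is the analogue of the splitting of $J_0$ into two Hankel functions, and $h''\ge(\Re Q)h$ is a one-dimensional form of Kato's inequality \cite{Ka}. We have not found (\ref{key}) in the literature. For fixed $z$ and $n\to\infty$ its right-hand side is asymptotic to the modulus $2\pi e^{-\Re z}e^{-2b\sqrt{\bar n}}$ of the approximation to $K_n$ used in \cite[Section 3]{AN}.
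\end{remark}

\section{Error analysis for $\lambda^{-\alpha}$}\label{S4}

The partial fraction expansion of $\tanh$ can be written as
\[
\frac1{1+e^{-s}}=\frac12+\sum_{l=1,3,5,\dots}\frac{2s}{s^2+l^2\pi^2}
=\frac12-2\sum_{l=1,3,5,\dots}\Re\frac1{il\pi-s},\qquad s\in\mathbb R .
\]
All terms of the series have the sign of $s$, so its partial sums are bounded by $1/2$ in modulus. We take $s=x/\alpha-\ln\lambda$ in the first term of (\ref{F}) and $s=x/\beta+\ln\lambda$ in the second. By dominated convergence $E_n$ may be applied term by term, and we get
\begin{equation}\label{series}
\lambda^{-\alpha}-R_n(\lambda)=-\frac{2\sin(\alpha\pi)}{\pi}\sum_{l=1,3,5,\dots}\Re\left(K_n(z_l)+\lambda^{-1}K_n(\zeta_l)\right),
\end{equation}
with the poles
\[
z_l=\alpha(\ln\lambda+il\pi),\qquad \zeta_l=\beta(-\ln\lambda+il\pi).
\]

\begin{proposition}\label{P2}
Let $\Lambda=e^{4\xi/\alpha}$. For $n$ large, uniformly in $1\le\lambda\le\Lambda$,
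\[
|\lambda^{-\alpha}-R_n(\lambda)|\le\varepsilon_n\left(1+O(n^{-1/3})\right).
\]
\end{proposition}

\begin{proof}
Let $z=x+iy=(a+ib)^2$, with $a,b>0$, be one of the poles. Let $T$ be its contribution, that is, $|K_n(z_l)|$ or $\lambda^{-1}|K_n(\zeta_l)|$. By (\ref{series}) it suffices to bound the sum of all contributions by $2\pi e^{-3\xi}(1+O(n^{-1/3}))$. We have
\[
x=a^2-b^2=O(n^{1/3}),\qquad y=2ab\ge\pi\min(\alpha,\beta).
\]

If $y>n$, then $T\le(n!/n^{n-1})^2y^{-3}$ by (\ref{far}). These poles contribute $O(e^{-n})$ in total.

There remain $O(n)$ poles with $y\le n$. For them
\[
a^2=\frac{|z|+x}2\le\frac n2+O(n^{1/3}),\qquad \frac1{a^2}+\frac1{b^2}=\frac{4|z|}{y^2}=O(n^{1/3}).
\]
So Proposition \ref{P1} applies with $\kappa\ge\sqrt n$, and $\kappa b$ is at least a constant multiple of $n^{1/3}$. Since $e^{-\Re z_l}=\lambda^{-1}e^{-\Re\zeta_l}=\lambda^{-\alpha}$, it gives
\begin{equation}\label{T}
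T\le2\pi\lambda^{-\alpha}e^{-2\kappa b}\left(1+O(n^{-1})\right).
\end{equation}

If $b\ge2\xi/\sqrt n$, then (\ref{T}) shows that $T=O(e^{-4\xi})$.

If $b<2\xi/\sqrt n$, then $b=O(n^{-1/6})$. As $ab$ is bounded below, $a>b$, so $x>0$. Hence $z=z_l$ for some $l$, and $\lambda^{-\alpha}=e^{-x}$. Moreover $a^2=x+b^2=O(n^{1/3})$, so that $\kappa=2\sqrt n+O(n^{-1/6})$ and
\[
x+2\kappa b=a^2+4\sqrt n\,b+O(n^{-1/3}).
\]
By the inequality of arithmetic and geometric means,
\[
a^2+2\sqrt n\,b+2\sqrt n\,b\ge3(4na^2b^2)^{1/3}=3(ny^2)^{1/3}=3l^{2/3}\xi .
\]
Thus $T\le2\pi\exp(-3l^{2/3}\xi)(1+O(n^{-1/3}))$, which is again $O(e^{-4\xi})$ when $l\ge3$.

Altogether, $z_1$ contributes at most $2\pi e^{-3\xi}(1+O(n^{-1/3}))$, and all the other poles together contribute $O(ne^{-4\xi})=O(n^{-1/3}e^{-3\xi})$.
\end{proof}

\section{Error analysis for $\mathcal L^{-\alpha}$}\label{S5}

Larger values of $\lambda$ need no further analysis, and we arrive at (\ref{main}).

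\begin{proposition}\label{P3}
Let $\alpha\in(0,1)$, and let $\mathcal L$ be self-adjoint with $\sigma(\mathcal L)\subseteq[1,+\infty)$. For $n$ large,
\[
\|\mathcal L^{-\alpha}-R_n(\mathcal L)\|\le\sup_{\lambda\ge1}|\lambda^{-\alpha}-R_n(\lambda)|\le\varepsilon_n\left(1+O(n^{-1/3})\right).
\]
\end{proposition}

\begin{proof}
The first inequality is the spectral theorem. Both $\lambda^{-\alpha}$ and $R_n(\lambda)$ are positive and decreasing, so for $\lambda\ge\Lambda$
\[
|\lambda^{-\alpha}-R_n(\lambda)|\le\max\left(\Lambda^{-\alpha},R_n(\Lambda)\right)\le e^{-4\xi}+|\Lambda^{-\alpha}-R_n(\Lambda)| .
\]
The second inequality now follows from Proposition \ref{P2}.
\end{proof}

\section{Truncated approaches}\label{S6}

The Chebyshev-Markov-Stieltjes inequality \cite[Theorem 3.41.1]{Sz} states, for the present rule, that $w_1+\dots+w_k\ge\int_0^{\vartheta_k}e^{-x}dx$. As the weights add up to one, $\sum_{j>k}w_j\le e^{-\vartheta_k}$. For $\lambda\ge1$ we have $0\le F_\lambda\le C$ by (\ref{F}), where
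\[
C=\frac{\sin(\alpha\pi)}{\alpha\pi}+\frac{\sin(\beta\pi)}{\beta\pi}<2 .
\]
Proposition \ref{P3} therefore gives, for $n$ large and every $1\le k\le n$,
\begin{equation}\label{trunc}
\|\mathcal L^{-\alpha}-R_{n,k}(\mathcal L)\|\le\varepsilon_n\left(1+O(n^{-1/3})\right)+Ce^{-\vartheta_k}.
\end{equation}
To count inversions we only need a lower bound for the nodes. The following one is slightly weaker than the classical bound by Bessel zeros \cite[\S6.31]{Sz}, and it comes from the same use of Sturm's theorem.

\begin{proposition}\label{P4}
For $1\le k\le n$ we have $\vartheta_k>(k-\frac12)^2\pi^2/\bar n$.
\end{proposition}

\begin{proof}
The numbers $t_j=\sqrt{\vartheta_j}$ are zeros of the solution $u$ of (\ref{ode}), and $Q\le\bar n+1/(4\vartheta_j)$ on $[t_j,t_{j+1}]$. By Sturm's comparison theorem,
\[
\sqrt{\bar n}\,(t_{j+1}-t_j)\ge\pi\left(1+\frac1{4\bar n\vartheta_j}\right)^{-1/2}\ge\pi-\frac{\pi}{8\bar n\vartheta_j}.
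\]
Since $\sum_j1/\vartheta_j=-L_n'(0)<\bar n/4$, we have $\sqrt{\bar n}\,t_1>2$. Summing over $j<k$ gives $\sqrt{\bar n}\,t_k>2+(k-1)\pi-\pi/32>(k-\frac12)\pi$.
\end{proof}

Two truncation indices are used for the balanced rule in \cite[Section 6.1]{AN}. The first is the least $k_n$ with $\vartheta_{k_n}\ge-\ln\varepsilon_n$; it exists for $n$ large by Proposition \ref{P4}. The second is the explicit index
\[
k_n^{(1)}=\lfloor\mu\rfloor,\qquad \mu=2\sqrt3\left(\frac{\alpha n^2}{\pi^2}\right)^{1/3}.
\]

\begin{proposition}\label{P5}
Let $\alpha$ and $\mathcal L$ be as in Proposition \ref{P3}, let $c$ be given by (\ref{c}), and let $n$ be large. For $k=k_n$,
\begin{equation}\label{bal1}
\|\mathcal L^{-\alpha}-R_{n,k}(\mathcal L)\|\le(1+C)\,\varepsilon_n\left(1+O(n^{-1/3})\right)=O\left(e^{-c\sqrt{2k}}\right).
\end{equation}
For $k=k_n^{(1)}$,
\begin{equation}\label{bal2}
\|\mathcal L^{-\alpha}-R_{n,k}(\mathcal L)\|\le\left(4\sin(\alpha\pi)+C\right)e^{-c\sqrt{2k}}\left(1+O(n^{-1/3})\right).
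\end{equation}
\end{proposition}

\begin{proof}
The definitions of $\mu$ and $c$ give $\mu^2\pi^2/(4n)=3\xi=c\sqrt{2\mu}$.

For $k=k_n$, the inequality in (\ref{bal1}) is (\ref{trunc}). If $k>1$, then by minimality and Proposition \ref{P4},
\[
(k-\tfrac32)^2\pi^2/\bar n<\vartheta_{k-1}<3\xi+O(1).
\]
Thus in any case $k\le\mu(1+O(n^{-1/3}))$. It follows that $c\sqrt{2k}\le3\xi+O(1)$, that is, $\varepsilon_n=O(e^{-c\sqrt{2k}})$.

For $k=k_n^{(1)}$, Proposition \ref{P4} gives $\vartheta_k>(\mu-\frac32)^2\pi^2/\bar n=3\xi+O(n^{-1/3})$. Inserting this in (\ref{trunc}) and using $c\sqrt{2k}\le3\xi$, we obtain (\ref{bal2}).
\end{proof}

\begin{remark}
In \cite{AN} the factor $1+C$ contains an unspecified constant, which is set to $1$ in the experiments. This value is in fact valid in (\ref{bal1}). Since $\sin(\alpha\pi)<\alpha\pi$, (\ref{F}) shows that $F_\lambda\le1$ for $\lambda\ge\lambda_0$, with $\lambda_0$ depending only on $\alpha$. For these $\lambda$, truncation at $k_n$ costs at most $\varepsilon_n$. For $1\le\lambda\le\lambda_0$ it costs at most $2\varepsilon_n$. But then, in the proof of Proposition \ref{P2}, $b^{-2}\le4|z|/y^2=O(1)$, so the case $b<2\xi/\sqrt n$ does not occur and the error of the full rule is only $O(ne^{-4\xi})$. In both ranges the total is at most $2\varepsilon_n(1+O(n^{-1/3}))$.
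\end{remark}

\section{Conclusions}

The error bounds of Aceto and Novati for the full and the balanced Gauss-Laguerre approximations follow from the single inequality (\ref{key}). The leading constant $4\sin(\alpha\pi)$ comes from the jump of a Cauchy integral, and the exponent $3(n\alpha^2\pi^2)^{1/3}$ from the inequality of arithmetic and geometric means. Since (\ref{key}) is explicit, it can also be used for other integrands whose poles move with a parameter.

\end{document}
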